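\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Op}{\mathcal{O}_p}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{Optimal unmixing rates for complex-valued long-range dependent Gaussian processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study how accurately a complex-valued linear mixture of long-range dependent sources can be unmixed from $T$ observations. The sources are independent and Gaussian, with independent real and imaginary parts and with distinct autocorrelations at a given lag. Long-range dependence means only that each autocovariance is asymptotic to a power of the lag. The classical estimator AMUSE can then be slow, although the rate $T^{-1/2}$ is known to be attainable under spectral regularity conditions. We prove that, without such conditions, slow rates are unavoidable. If the two parts of each source $j$ share a Hurst index $H_j$, then at every source distribution the local minimax rate for the entry $(j,k)$ is that of AMUSE. It is $T^{H_j+H_k-2}$, $(\log T/T)^{1/2}$ or $T^{-1/2}$, according as $H_j+H_k$ is above, at or below $3/2$. Moreover, given any factor tending to zero, for a Baire-generic source distribution no estimator improves the off-diagonal rate by that factor on a set of mixing matrices of positive measure, even if the distribution is known. When the two parts have different indices, we identify the rate that replaces it, provided that all real and imaginary parts have distinct autocorrelations. That rate is sharp at some source distributions, and at all of them unless the indices interlace. The least favorable spectra are built from character sums over finite fields.
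\end{abstract}

\section{Introduction}

Blind source separation aims to recover latent time series from their linear mixtures. Many of the series to which it is applied, in finance and in biomedicine, have slowly decaying correlations. Sample covariances of such series converge slowly, and so do unmixing estimators computed from them. It is natural to ask whether the fault lies with the estimators or whether the data hold too little information.

\citet{LVI} studied the estimator AMUSE of \citet{Tong} for complex-valued Gaussian subordinated sources. They define long-range dependence in the time domain, by requiring that the autocovariance at lag $h$ is asymptotic to a positive multiple of $h^{2H-2}$. Their Theorem 4.16 shows that the error of AMUSE is then of order $T^{-\gamma}$, where $\gamma<1/2$ is determined by Hurst indices and Hermite ranks. The limit is a diagonal matrix, so the theorem describes the error in the scales of the recovered sources. It leaves open whether $\gamma$ can be increased, and how well the sources can be separated from each other.

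The related literature suggests that slow separation is an avoidable defect. \citet{ADL} replace covariance matrices by wavelet variance matrices and obtain a $\sqrt T$-consistent unmixing estimator for real-valued Gaussian fractional processes, including fractional Gaussian noise. \citet{RH} restore the rate $\sqrt T$ in regression with long-range dependent regressors and errors by weighting in the frequency domain. Both papers place conditions on spectral densities. The time-domain definition does not imply such conditions, and it does not even imply that a density exists, see \citet{Gubner} and the recent discussion in \citet{Vidril}. We are not aware of an earlier lower bound showing that this difference affects the rate at which independent sources can be separated.

We show that it does. For Gaussian sources whose real and imaginary parts share a Hurst index, AMUSE has the optimal rate, entry by entry and up to constants, in every sufficiently small neighborhood of every source distribution. For instance, let $H_1=0.95$ and $H_2=0.9$, and suppose that the autocovariances are known to be within one percent, at every lag, of those of fractional Gaussian noise. The best guaranteed separation rate is then $T^{-0.15}$, and revealing the autocovariances exactly does not change it. If the two parts of a source have different indices, AMUSE can be improved by a power of $T$, and we determine the largest improvement that is available at all source distributions with distinct real autocorrelations. We also show that the exponent $\gamma$ is locally optimal for all Hermite ranks allowed by \citet{LVI}, under a lower bound on one spectral measure and against alternatives that may change the ranks.

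The main step is to imitate a given autocovariance of order $h^{-\alpha}$, at all lags, by a spectral measure that occupies only about $T^{2\alpha}$ of the $T$ frequency cells resolved by the sample. A random choice of cells would lose a logarithm. We avoid that loss by using the power sums of \citet{Andersson}, which rest on the character sum estimate of \citet{Katz}.

Section \ref{sec:spectra} fixes notation and states this construction. Section \ref{sec:model} describes the model and the loss, and Section \ref{sec:rates} contains the lower and upper bounds. Section \ref{sec:example} gives a single pair of sources that is hard to separate at all large sample sizes. The proofs are collected in Appendix \ref{app}.

\section{Long-range dependent spectra}
\label{sec:spectra}

We identify the circle $\mathbb{R}/\mathbb{Z}$ with $[-1/2,1/2]$ and a density with the measure that it defines. Write $\br{y}=1+|y|$. For a finite signed measure $F$ on the circle, let
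\[
\hat F(h)=\int e^{-2\pi ih\omega}\,dF(\omega),\qquad \|F\|_\alpha=\sup_{h\in\mathbb{Z}}\br{h}^\alpha|\hat F(h)|,
\]
and let $\Sigma_T(F)=(\hat F(t-s))_{s,t=1}^T$.

\begin{dfn}
For $\alpha\in(0,1)$, let $\cM_\alpha$ be the set of finite, positive, symmetric measures $F$ such that $h^\alpha\hat F(h)$ has a limit in $(0,\infty)$ as $h\to\infty$. We equip $\cM_\alpha$ with the metric induced by $\|\cdot\|_\alpha$.
\end{dfn}

These are exactly the spectral measures of the processes that are long-range dependent in the sense of \citet[Definition 4.11]{LVI}, with Hurst index $H=1-\alpha/2$. One example is $|\omega|^{\alpha-1}d\omega$, because of the improper integral
\begin{equation}\label{eq:cos}
\int_0^\infty y^{\alpha-1}\cos(2\pi\omega y)\,dy=c_\alpha|\omega|^{-\alpha},\qquad c_\alpha>0.
\end{equation}
By Herglotz's theorem, $\cM_\alpha$ is an open subset of a complete metric space, obtained by allowing any finite limit. Hence it is a Baire space. Its elements have no atoms, so their matrices $\Sigma_T(F)$ are positive definite.

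Our rates are expressed through
\[
\rho_T(\beta)=\Big(\frac1T\sum_{h=1}^Th^{-\beta}\Big)^{1/2}\asymp
\begin{cases}T^{-\beta/2},&0<\beta<1,\\ (\log T/T)^{1/2},&\beta=1,\\ T^{-1/2},&\beta>1.\end{cases}
\]
For positive measures $V$ and $W$, let
\[
I_T(V,W)=\tr\big(\Sigma_T(W)^{-1}\Sigma_T(V)\big).
\]
Such traces govern the Cram\'er--Rao bound for Gaussian sources, see \citet{Yeredor}. If $V$ and $W$ have positive continuous densities, then $I_T(V,W)$ is of order $T$. The next result shows that, under strong dependence, an arbitrarily small change of the spectra makes it much smaller.

\begin{pro}\label{pro:key}
Let $0<\alpha\le\bar\alpha<1$, and let $U$ be a nonempty open subset of $\cM_\alpha\times\cM_{\bar\alpha}$. There is a constant $C$ such that, for every large $T$, some $(V,W)\in U$ satisfies
\[
I_T(V,W)\le C\rho_T(\alpha+\bar\alpha)^{-2}.
\]
\end{pro}

Proposition \ref{pro:key} has an immediate consequence for regression. Suppose that we observe $v_t$ and $\theta v_t+w_t$, $t\le T$, where $v$ and $w$ are independent centered Gaussian processes with spectral measures $V$ and $W$. The Kullback--Leibler divergence between the slopes $\theta$ and $0$ is $\theta^2I_T(V,W)/2$. Thus no estimator, not even generalized least squares with known covariances, improves the least squares rate $\rho_T(\alpha+\bar\alpha)$ uniformly on any such $U$.

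\section{The mixing model}
\label{sec:model}

Fix $d\ge2$ and a lag $\tau\ge1$, and write $j'=j+d$ for $j\le d$. Fix also $\alpha_1,\ldots,\alpha_{2d}\in(0,1)$ with $\alpha_j\le\alpha_{j'}$. The last condition is only a labeling, since multiplying a source by $i$ exchanges its two parts up to sign.

\begin{dfn}\label{def:model}
Given $\bF=(F_1,\ldots,F_{2d})\in\prod_a\cM_{\alpha_a}$, let $\eta^{(1)},\ldots,\eta^{(2d)}$ be independent, centered, real-valued stationary Gaussian processes with spectral measures $F_1,\ldots,F_{2d}$. Set
\[
z_t^{(j)}=\frac{\eta_t^{(j)}+i\eta_t^{(j')}}{\sigma_j},\qquad
\sigma_j^2=\hat F_j(0)+\hat F_{j'}(0),\qquad
\lambda_j=\frac{\hat F_j(\tau)+\hat F_{j'}(\tau)}{\sigma_j^2}.
\]
We observe $x_t=Az_t$, $t=1,\ldots,T$, where $A\in\mathbb{C}^{d\times d}$ is nonsingular, and we denote the law of the sample by $\PP_{A,\bF}$. Let $\cP$ be the open set of $\bF$ with $\lambda_1>\cdots>\lambda_d$. Let $\cP_0$ be its dense open subset on which the $2d$ autocorrelations $\phi_a=\hat F_a(\tau)/\hat F_a(0)$ are distinct.
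\end{dfn}

For $\bF\in\cP$, this is a submodel of \citet[Definition 3.1]{LVI}. We omit their location parameter, since our estimators are translation invariant and our Gaussian lower bounds hold with the location known.

Let $\hat S_0$ be the sample covariance matrix and $\hat S_\tau$ the Hermitian part of the sample autocovariance matrix at lag $\tau$. The AMUSE estimator is a matrix $\hat\Gamma$ such that $\hat\Gamma\hat S_0\hat\Gamma^\HH=I$ and $\hat\Gamma\hat S_\tau\hat\Gamma^\HH$ is diagonal with decreasing entries. We assess an arbitrary estimator $\hat\Gamma$ through its gain matrix $G=\hat\Gamma A$, using the losses
\[
\ell_{jj}(G)=\big||G_{jj}|-1\big|,\qquad \ell_{jk}(G)=|G_{jk}|/|G_{jj}|\quad(j\ne k),
\]
with $\ell_{jk}=\infty$ if $G_{jj}=0$. Thus $\ell_{jj}$ is the scale error of the $j$th recovered source, and $\ell_{jk}$ is its contamination by source $k$. Neither depends on the unidentifiable phases. If $JG-I=\Op(r_T)$ for some diagonal unitary matrices $J$ and $r_T\to0$, then all the losses are $\Op(r_T)$.

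\begin{dfn}\label{def:rate}
A sequence $r_T$ is a \emph{lower rate} for $(j,k)$ on $U\subset\cP$ if
\[
\lim_{c\downarrow0}\,\liminf_{T\to\infty}\,\inf_{\hat\Gamma}\,\sup_{A,\ \bF\in U}\PP_{A,\bF}\big[\ell_{jk}(\hat\Gamma A)>cr_T\big]=1,
\]
where the infimum is over all estimators. An estimator \emph{attains} $r_T$ for $(j,k)$ on $U$ if $\ell_{jk}=\Op(r_T)$ uniformly in $A$ and $\bF\in U$.
\end{dfn}

\section{Lower bounds and attainable rates}
\label{sec:rates}

Define
\[
\beta_{jj}=2\alpha_j,\qquad \beta_{jk}=\max\{\alpha_j+\alpha_{k'},\ \alpha_{j'}+\alpha_k\}\quad(j\ne k).
\]
We call source $j$ \emph{balanced} if $\alpha_j=\alpha_{j'}$. We say that two sources $j\ne k$ \emph{interlace} if $\alpha_j<\alpha_{k'}$ and $\alpha_k<\alpha_{j'}$. Two balanced sources never interlace, and for them $\beta_{jk}=\alpha_j+\alpha_k$.

\subsection{Local minimax rates}

The following lower bound is our main result.

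\begin{thm}\label{thm:lower}
\textnormal{(i)} If $j=k$, or if the sources $j\neq k$ do not interlace, then $\rho_T(\beta_{jk})$ is a lower rate for $(j,k)$ on every nonempty open subset of $\cP$.

\textnormal{(ii)} If they interlace, then there is $\bF^0\in\cP_0$ such that $\rho_T(\beta_{jk})$ is a lower rate for $(j,k)$ on every neighborhood of $\bF^0$.

For $j\ne k$, both statements remain true if the estimator may depend on $\bF$.
\end{thm}

To match this bound for unbalanced sources, we use the less persistent part of a source. Fix $\bF^0\in\cP_0$. Let $\hat\Psi\in\mathbb{R}^{2d\times2d}$ be the real-valued AMUSE estimator computed from $(\operatorname{Re}x_t,\operatorname{Im}x_t)$, with its rows arranged so that the eigenvalues are in the same order as $\phi_1,\ldots,\phi_{2d}$. This order is constant near $\bF^0$, and it is the only information on $\bF^0$ that we use. Define two complex-valued estimators by
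\[
\hat\Gamma^{\mathrm{row}}_{jk}=\hat\Psi_{j'k'}+i\hat\Psi_{j'k},\qquad
\big[(\hat\Gamma^{\mathrm{col}})^{-1}\big]_{jk}=(\hat\Psi^{-1})_{jk'}+i(\hat\Psi^{-1})_{j'k'},
\]
with an arbitrary value if an inverse does not exist.

\begin{thm}\label{thm:upper}
\textnormal{(i)} Every point of $\cP$ has a neighborhood on which AMUSE attains $\rho_T(\alpha_j+\alpha_k)$ for all $(j,k)$.

\textnormal{(ii)} Every point of $\cP_0$ has a neighborhood on which, for all $j\neq k$, $\hat\Gamma^{\mathrm{row}}$ attains $\rho_T(\alpha_{j'}+\alpha_k)$ and $\hat\Gamma^{\mathrm{col}}$ attains $\rho_T(\alpha_j+\alpha_{k'})$. In particular, one of them attains $\rho_T(\beta_{jk})$.
\end{thm}

Hence AMUSE is always locally rate optimal for the scales. For two balanced sources it is also locally rate optimal for separation, including the logarithm at $H_j+H_k=3/2$. If one of the two is unbalanced and $\alpha_j+\alpha_k<1$, then on $\cP_0$ the rate in Theorem \ref{thm:upper}(i) can be improved by a power of $T$, and Theorem \ref{thm:lower} shows where the improvement ends.

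\subsection{Fixed source distributions}

The least favorable sources in Theorem \ref{thm:lower} change with $T$. For fixed sources, a slow separation rate can be improved by some factor tending to zero, but not by any factor specified in advance.

\begin{thm}\label{thm:fixed}
Let $j\ne k$.

\textnormal{(i)} Let $\bF\in\cP_0$ and $\beta_{jk}\le1$. Apply the better of the two estimators in Theorem \ref{thm:upper}(ii) to the series $x_t-L^{-1}\sum_{s=1}^Lx_{t+s}$, where $L=\lceil(\log T)^{1/4}\rceil$. Then $\ell_{jk}=o_p(\rho_T(\beta_{jk}))$ for every $A$.

\textnormal{(ii)} Suppose that the sources $j$ and $k$ do not interlace, and let $0<\varepsilon_T\to0$. Then all $\bF$ in a dense $G_\delta$ subset of $\cP$ have the following property. For every sequence of estimators, which may depend on $\bF$, the set of $A$ such that $\ell_{jk}=\Op(\varepsilon_T\rho_T(\beta_{jk}))$ under $\PP_{A,\bF}$ has Lebesgue measure zero.
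\end{thm}

\subsection{Notes on general Hermite ranks}

In Theorem 4.16 of \citet{LVI}, the observations are $x_t=Az_t+\mu$. The real and imaginary parts of the standardized sources are $f_a(\eta_t^{(a)})$, where the $\eta^{(a)}$ are independent stationary standard Gaussian processes, $\EE f_a(\eta^{(a)}_t)=0$ and $\EE f_a(\eta^{(a)}_t)^4<\infty$. Let $a$ be a coordinate that determines their exponent $\gamma$, and let it belong to source $j$. Let $F\in\cM_\alpha$ be the spectral measure of $\eta^{(a)}$, and let $q_1$ and $q_2$ be the Hermite ranks of $f_a$ and $f_a^2$. Their Assumption 4.13 implies that
\begin{equation}\label{eq:ranks}
\gamma=q_2\alpha/2<1/2\qquad\text{and}\qquad q_2\le2q_1,
\end{equation}
and their theorem gives $\ell_{jj}=\Op(T^{-\gamma})$ for AMUSE.

\begin{thm}\label{thm:ranks}
In this setting, suppose that $F\ge c|\omega|^{\alpha-1}d\omega$ for some $c>0$. Then there are $c'>0$ and a sequence of Gaussian subordinated mixing models, contiguous to the given one, with the following properties. Along the sequence, AMUSE still has $\ell_{jj}=\Op(T^{-\gamma})$. Every estimator with $\ell_{jj}=o_p(T^{-\gamma})$ in the given model has $\ell_{jj}\ge c'T^{-\gamma}$ along the sequence, with probability tending to one.
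\end{thm}

The condition on $F$ holds for fractional Gaussian noise, and on a dense subset of $\cM_\alpha$. The alternatives perturb $\eta^{(a)}$ by an amount of order $T^{H-1}$, the order identified as critical by \citet{BT}. They need not preserve the Hermite ranks, so the theorem makes no claim about models in which the ranks are known.

\section{An example with a Salem spectrum}
\label{sec:example}

Theorem \ref{thm:fixed}(ii) produces sources that are hard to separate along a subsequence of sample sizes. At the cost of an arbitrarily small power of $T$, one pair of sources can be hard at all large sample sizes. Let $\Pi$ be the law of a $d\times d$ matrix with independent standard complex Gaussian entries.

\begin{thm}\label{thm:example}
Let $d=2$, $0<\alpha_1\le\alpha_2$ and $\alpha_1+\alpha_2<\beta<1$. In Definition \ref{def:model}, replace the two imaginary parts by standard white noises. There are $F_1\in\cM_{\alpha_1}$ and $F_2\in\cM_{\alpha_2}$, with $\lambda_1>\lambda_2$, such that, if $A$ is drawn from $\Pi$ independently of the sources, then every sequence of estimators satisfies
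\[
T^{\beta/2}\ell_{12}(\hat\Gamma A)\xrightarrow[T\to\infty]{\PP}\infty.
\]
\end{thm}

Given $0<\gamma<\gamma+\varepsilon<1/2$, take $\alpha_1=\gamma$, $\alpha_2=\gamma+\varepsilon$ and $\beta=2\gamma+2\varepsilon$. These sources satisfy Assumptions 4.10 and 4.13 of \citet{LVI}, with $q_1=1$, $q_2=2$ and exponent $\gamma$. No estimator reaches the rate $T^{-\gamma-\varepsilon}$ for them on a set of mixing matrices of positive measure, even if the source distribution is known and the scales are disregarded.

\appendix
\section{Appendix}
\label{app}

We first prove six auxiliary lemmas. The letters $c$ and $C$ denote positive constants that do not depend on $T$, $N$, $m$ or $h$. For $\alpha\in(0,1)$, splitting the sum at $N=\br h$ gives
\begin{equation}\label{eq:dyadic}
\sum_{N=1,2,4,\ldots}N^{-\alpha}\br{h/N}^{-1}\le C\br h^{-\alpha}.
\end{equation}
For $N\ge1$, let $P_N$ be the Poisson kernel with $\hat P_N(h)=e^{-|h|/N}$. Since $P_N(\omega)\asymp N/(1+N^2\omega^2)$ on $[-1/2,1/2]$, a translation by at most $1/N$ changes $P_N$ by at most a constant factor. As $\Sigma_T(P_N)$ is the covariance matrix of a first-order autoregression,
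\begin{equation}\label{eq:ar}
\mathbf{1}^\top\Sigma_T(P_N)^{-1}\mathbf{1}=1+(T-1)\tanh\frac1{2N}\le1+\frac TN.
\end{equation}
We also use the elementary bound
\begin{equation}\label{eq:damp}
N^{\alpha-\bar\alpha}\br h^{-\alpha}e^{-|h|/N}\le C\br h^{-\bar\alpha},\qquad \alpha\le\bar\alpha.
\end{equation}

\begin{lma}\label{lma:mask}
Let $1\le N\le T$ and $b>0$. Let $V\ne0$ be a positive measure concentrated on $m$ arcs of length $1/N$, and let $W\ge b\,V*P_N$. Then $I_T(V,W)\le CmT/(bN)$, where $C$ is absolute.
\end{lma}

\begin{proof}
Let $u(\omega)=(e^{2\pi it\omega})_{t=1}^T$. Then $\Sigma_T(F)=\int uu^\HH dF$ is monotone in $F$, and $I_T(V,W)=\int u^\HH\Sigma_T(W)^{-1}u\,dV$. The measure $V$ is concentrated on at most $m$ disjoint sets $E$, each contained in one of the arcs and having $V(E)>0$. For $\omega\in E$, we have $W\ge cbV(E)P_N(\cdot-\omega)$. Translating a measure by $\omega$ conjugates its matrix $\Sigma_T$ by $\diag(u(\omega))$. Hence \eqref{eq:ar} gives
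\[
u(\omega)^\HH\Sigma_T(W)^{-1}u(\omega)\le\frac{2T/N}{cbV(E)}.
\]
Integrate over $E$ and sum over the sets $E$.
\end{proof}

We call $f\in\cM_\alpha$ \emph{regular} if it is a density that is three times continuously differentiable on the circle away from $0$, with $|f^{(s)}(\omega)|\le C|\omega|^{\alpha-1-s}$ for $s=0,1,2,3$.

\begin{lma}\label{lma:dense}
The regular densities are dense in $\cM_\alpha$.
\end{lma}

\begin{proof}
Let $F\in\cM_\alpha$, $w(h)=(1+h^2)^{\alpha/2}$ and $c_F=\lim w(h)\hat F(h)$. For $s>0$, the sequence $e^{-sw(h)}$ is a completely monotone function of $h^2$, and therefore positive definite. Thus, for $t>0$,
\[
\hat F_t=e^{-tw}\hat F+c_F\int_0^te^{-sw}\,ds=\frac{c_F}w+e^{-tw}\Big(\hat F-\frac{c_F}w\Big)
\]
defines an element $F_t$ of $\cM_\alpha$. Since $w(\hat F_t-\hat F)=(1-e^{-tw})(c_F-w\hat F)$ and the last factor vanishes at infinity, $\|F_t-F\|_\alpha\to0$ as $t\downarrow0$.

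The term containing $e^{-tw}$ in the last expression for $\hat F_t$ corresponds to a smooth function. Next, $1/w(h)$ is a constant multiple of $\int_0^\infty v^{\alpha/2-1}e^{-v-vh^2}dv$. By Poisson summation, it corresponds to a multiple of the periodization of the Bessel kernel
\[
g(\omega)=\int_0^\infty v^{(\alpha-3)/2}e^{-v-\pi^2\omega^2/v}\,dv.
\]
Differentiation under the integral sign gives
\[
|g^{(s)}(\omega)|\le C\int_0^\infty v^{(\alpha-3-s)/2}e^{-v-\omega^2/v}\,dv\le C|\omega|^{\alpha-1-s}e^{-|\omega|}.
\]
Hence $F_t$ is regular.
\end{proof}

\begin{lma}\label{lma:thin}
Let $f\in\cM_\alpha$ be regular, let $N\ge2$ be a power of two, and let $m\ge N^\alpha$. There is a symmetric positive measure $V$, concentrated on at most $Cm$ arcs of length $1/N$, such that
\[
|\hat V(h)-\hat f(h)|\le Cm^{-1/2}\br{h/N}^{-1},\qquad h\in\mathbb{Z}.
\]
The constant depends only on $f$ and $\alpha$.
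\end{lma}

\begin{proof}
We first treat Lebesgue measure in place of $f$. By \citet[Lemma 1]{Andersson}, for every prime power $q$ and every integer $p\ge2$ there are points $\omega_1,\ldots,\omega_q$ with
\[
\Big|\sum_{s=1}^qe^{2\pi il\omega_s}\Big|\le(p-1)\sqrt q,\qquad 1\le l\le q^p-2.
\]
Take $p=\lceil1+1/\alpha\rceil$ and a power of two $q\in[2m,4m)$. Put mass $1/(2q)$ at each of the points $\pm\omega_s$, and convolve with the triangular probability density on $[-1/(2N),1/(2N)]$. The Fourier coefficients of the latter are at most $C\br{l/N}^{-2}$. We obtain an even probability density $\nu$, supported on at most $8m$ arcs of length $1/N$, with
\begin{equation}\label{eq:nu}
|\hat\nu(l)|\le Cm^{-1/2}\br{l/N}^{-1},\qquad l\ne0.
\end{equation}
Indeed, the power sum bound gives \eqref{eq:nu} for $|l|\le q^p-2$. For the remaining $l$, we have $|l|\ge m^p\ge Nm$, so the triangular factor suffices.

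Now fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, that equals $1$ on $[0,1/4]$ and $0$ on $[1/2,\infty)$. On the circle, let $\chi_0=1$ and $\chi_n(\omega)=\chi(2^n\omega)$ for $n\ge1$. Write $N=2^K$ and $f_n=f(\chi_n-\chi_{n+1})\ge0$, so that $f=f\chi_K+\sum_{n<K}f_n$. The function $f_n$ is supported in $2^{-n-3}\le|\omega|\le2^{-n-1}$. Regularity gives $\int|f_n^{(s)}|\le C2^{n(s-\alpha)}$ for $s\le3$, and therefore
\[
|\hat f_n(h)|\le C2^{-n\alpha}\br{h/2^n}^{-3}.
\]
Let $\nu_n$ be the density constructed above for $N_n=N2^{-n}$ and $m_n=m2^{-n\alpha}\ge N_n^\alpha$. Define
\[
V(\omega)=f(\omega)\chi_K(\omega)+\sum_{n=0}^{K-1}f_n(\omega)\nu_n(2^n\omega).
\]
The first term is supported on one arc of length $1/N$. The support of $f_n$ lies within one period of $\nu_n(2^n\cdot)$, so the $n$th summand is supported on at most $Cm_n$ such arcs. The total is at most $Cm$. Finally,
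\[
\hat V(h)-\hat f(h)=\sum_{n=0}^{K-1}\sum_{l\ne0}\hat\nu_n(l)\hat f_n(h-2^nl).
\]
By \eqref{eq:nu} and the inequality $\br{h/N}\le\br{l/N_n}\br{h/2^n-l}$, the modulus of this sum is at most
\[
C\br{h/N}^{-1}\sum_{n=0}^{K-1}2^{-n\alpha}m_n^{-1/2}\sum_{l\in\mathbb{Z}}\br{h/2^n-l}^{-2}\le Cm^{-1/2}\br{h/N}^{-1}.\qedhere
\]
\end{proof}

\begin{lma}\label{lma:low}
Let $F\in\cM_\alpha$ satisfy $F\ge c|\omega|^{\alpha-1}d\omega$, and write $\Sigma=\Sigma_T(F)$.

\textnormal{(i)} We have $\mathbf{1}^\top\Sigma^{-1}\mathbf{1}\le CT^\alpha$.

\textnormal{(ii)} There are even densities $Q_T\ge0$ with $\|Q_T\|_\alpha\le C$ and $\hat Q_T(0)\asymp\rho_T(2\alpha)$, and there is $s_0>0$, such that for $0\le s\le s_0$ we have $F+sQ_T\in\cM_\alpha$ and
\[
\chi^2\big(\mathcal{N}(0,\Sigma_T(F+sQ_T))\,\big\|\,\mathcal{N}(0,\Sigma)\big)\le Cs^2.
\]
\end{lma}

\begin{proof}
The hypothesis implies that $F\ge cN^{-\alpha}P_N$ for all $N\ge1$. Taking $N=T$ in \eqref{eq:ar} proves (i).

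For powers of two $N\le T$, let $g_N=N^{1-\alpha}1_{\{|\omega|\le1/(2N)\}}$ and $B_N=\Sigma^{-1/2}\Sigma_T(g_N)\Sigma^{-1/2}$. Since $g_N\le CF$, we have $0\le B_N\le CI$. Since $g_N*P_N\le CN^{-\alpha}P_N\le CF$, Lemma \ref{lma:mask} gives $\tr B_N\le CT/N$. Thus $\tr(B_MB_N)\le CT/N$ for all $M$.

Write $\rho=\rho_T(2\alpha)$, so that $\rho\ge T^{-\alpha}$ and $\sum_NN^{1-2\alpha}\asymp T\rho^2$. Set $e_N=N^{1-\alpha}/(T\rho)\le1$ and $Q_T=\sum_Ne_Ng_N$. Then $\hat Q_T(0)\asymp\rho$. As $|\hat g_N(h)|\le CN^{-\alpha}\br{h/N}^{-1}$, we have $F+sQ_T\in\cM_\alpha$, and \eqref{eq:dyadic} gives $\|Q_T\|_\alpha\le C$. The $e_N$ grow geometrically, so $B=\sum_Ne_NB_N$ satisfies
\[
\tr B^2\le CT\sum_{M\le N}\frac{e_Me_N}N\le CT\sum_N\frac{e_N^2}N\le C.
\]
For small $s$, the divergence equals $\det(I-s^2B^2)^{-1/2}-1\le Cs^2$.
\end{proof}

Fix $j\ne k$. For $\kappa\in\mathbb{C}\setminus\{0\}$ and real $\theta$, let $R_\theta$ be the identity matrix with its block in the coordinates $(j,k)$ replaced by
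\[
\begin{pmatrix}\cos\theta&\kappa\sin\theta\\-\kappa^{-1}\sin\theta&\cos\theta\end{pmatrix}.
\]
Then $R_\theta R_\varphi=R_{\theta+\varphi}$, and exchanging $j$ and $k$ only replaces $\kappa$ by $-\kappa^{-1}$. Define
\[
\cS_T(\bF,\varepsilon)=\sup_{\hat\Gamma}\int\PP_{A,\bF}\big[\ell_{jk}(\hat\Gamma A)\le\varepsilon\big]\,d\Pi(A).
\]
Since $\bF$ is fixed before the supremum is taken, the estimator may depend on it.

\begin{lma}\label{lma:test}
Let $0<r_T\to0$, let $\bF_T$ be any source distributions, and let $\kappa=\kappa_T$ stay in a compact subset of $\mathbb{C}\setminus\{0\}$. If $\KL(\PP_{R_\theta,\bF_T}\|\PP_{I,\bF_T})\le C\theta^2/r_T^2$ for all $\theta$, then
\[
\lim_{\delta\downarrow0}\limsup_{T\to\infty}\cS_T(\bF_T,\delta r_T)=0.
\]
\end{lma}

\begin{proof}
Fix $n\in\mathbb{N}$ and $\delta>0$. Put $\varepsilon=\delta r_T$ and $\theta_l=3l\varepsilon/|\kappa|$ for $l=1,\ldots,n$. For a matrix $G$, let $u_l=(GR_{\theta_l})_{jk}/(\kappa(GR_{\theta_l})_{jj})$. If $|u_l|,|u_m|\le\varepsilon/|\kappa|\le1/2$, then multiplying out $GR_{\theta_l}=(GR_{\theta_m})R_{\theta_l-\theta_m}$ gives
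\[
|\tan(\theta_l-\theta_m)|=\Big|\frac{u_l-u_m}{1+u_lu_m}\Big|\le\frac{8\varepsilon}{3|\kappa|}.
\]
For large $T$, this forces $l=m$. Hence the events $E_l(A)=\{\ell_{jk}(\hat\Gamma AR_{\theta_l})\le\varepsilon\}$ are disjoint for each $A$.

Since $R_{\theta_l}\to I$, the image of $\Pi$ under $A\mapsto AR_{\theta_l}$ tends to $\Pi$ in total variation. Divergences are invariant under $x\mapsto Ax$, so by Pinsker's inequality the total variation distance between $\PP_{AR_{\theta_l},\bF_T}$ and $\PP_{A,\bF_T}$ is at most $Cn\delta$. Consequently, for each $l$ and uniformly in $\hat\Gamma$,
\[
\int\PP_{A,\bF_T}[\ell_{jk}(\hat\Gamma A)\le\varepsilon]\,d\Pi(A)\le\int\PP_{A,\bF_T}[E_l(A)]\,d\Pi(A)+Cn\delta+o(1).
\]
Averaging over $l$ gives $\cS_T(\bF_T,\varepsilon)\le1/n+Cn\delta+o(1)$. Let $T\to\infty$, then $\delta\to0$, and then $n\to\infty$.
\end{proof}

The hypothesis of Lemma \ref{lma:test} will be checked as follows. Let $X$ and $Y$ be independent centered Gaussian vectors with covariance matrices $\Sigma_1=\Sigma_T(V+W)$ and $\Sigma_2=\Sigma_T(W)$. The divergence of the law of $(X\cos\theta+Y\sin\theta,\,Y\cos\theta-X\sin\theta)$ from that of $(X,Y)$ is
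\begin{equation}\label{eq:kl}
\tfrac12\sin^2\theta\,\tr\big(\Sigma_1^{-1}\Sigma_2+\Sigma_2^{-1}\Sigma_1-2I\big)\le\tfrac12\theta^2I_T(V,W),
\end{equation}
because $\tr(\Sigma_1^{-1}\Sigma_2)\le T$.

\begin{lma}\label{lma:perturb}
Let $D_0>0$ and $D_\tau$ be real diagonal matrices such that $D_0^{-1}D_\tau$ has distinct diagonal entries. For Hermitian $S_0$ and $S_\tau$, put
\[
\Delta_{ab}=|(S_0-D_0)_{ab}|+|(S_\tau-D_\tau)_{ab}|,\qquad\Delta_a=\max_b\Delta_{ab}.
\]
Suppose that $GS_0G^\HH=I$ and that $GS_\tau G^\HH$ is diagonal, with its entries in the same order as those of $D_0^{-1}D_\tau$. If $\max_a\Delta_a\le c$, then
\[
\big||G_{ab}|-(D_0^{-1/2})_{ab}\big|\le C(\Delta_{ab}+\Delta_a\Delta_b).
\]
The constants are locally uniform in $(D_0,D_\tau)$.
\end{lma}

\begin{proof}
The matrix $G$ is bounded, since $G^\HH G=S_0^{-1}$. Its $a$th row $g$ satisfies $g(S_\tau-\lambda S_0)=0$, where $\lambda$ is close to $(D_0^{-1}D_\tau)_{aa}$ by continuity of eigenvalues. For $b\ne a$, the $b$th diagonal entry of $S_\tau-\lambda S_0$ is thus bounded away from zero, and the $b$th equation gives
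\[
|g_b|\le C\Big(\Delta_{ab}+\Delta_b\max_{l\ne a}|g_l|\Big).
\]
Maximizing over $b$ shows that $\max_{l\ne a}|g_l|\le C\Delta_a$, and substituting this back proves the claim for $b\ne a$. For $b=a$, use $1=gS_0g^\HH=|g_a|^2(S_0)_{aa}+\mathcal{O}(\Delta_a^2)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:key}]
By Lemma \ref{lma:dense}, $U$ contains a pair $(f,W^0)$ with $f$ regular. Let $\delta\in(0,1)$ be small. The constants below do not depend on $\delta$. If $\alpha+\bar\alpha>1$, take $V=f$ and $W=W^0+\delta\,d\omega$, for which $I_T(V,W)\le T\hat f(0)/\delta$.

Suppose that $\alpha+\bar\alpha\le1$. If the inequality is strict, let $\mathcal{D}$ consist of the largest power of two not exceeding $T$. If $\alpha+\bar\alpha=1$, let $\mathcal{D}$ consist of all powers of two in $[\sqrt T,T]$. Put $L=|\mathcal{D}|$ and
\[
m_N=\frac{N^{2\alpha}}{\delta^2L^2},\qquad N\in\mathcal{D}.
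\]
For large $T$ we have $m_N\ge N^\alpha$. Lemma \ref{lma:thin} then provides measures $V_N$, concentrated on at most $Cm_N$ arcs of length $1/N$, with
\[
|\hat V_N(h)-\hat f(h)|\le C\delta LN^{-\alpha}\br{h/N}^{-1}.
\]
Define
\[
V=\frac1L\sum_{N\in\mathcal{D}}V_N,\qquad W=W^0+\frac\delta L\sum_{N\in\mathcal{D}}N^{\alpha-\bar\alpha}\,V_N*P_N.
\]
For fixed $T$, the Fourier coefficients of $V-f$ and of $W-W^0$ are $\mathcal{O}(1/|h|)$, so $V\in\cM_\alpha$ and $W\in\cM_{\bar\alpha}$. By \eqref{eq:dyadic}, $\|V-f\|_\alpha\le C\delta$. By \eqref{eq:dyadic} and \eqref{eq:damp},
\begin{align*}
|\hat W(h)-\hat W^0(h)|&\le\frac{C\delta}L\sum_{N\in\mathcal{D}}N^{\alpha-\bar\alpha}\br h^{-\alpha}e^{-|h|/N}+C\delta^2\sum_{N\in\mathcal{D}}N^{-\bar\alpha}\br{h/N}^{-1}\\
&\le C\delta\br h^{-\bar\alpha}.
\end{align*}
We can therefore fix $\delta$ so that $(V,W)\in U$ for all large $T$. Since $I_T$ is linear in its first argument, Lemma \ref{lma:mask} with $b=\delta N^{\alpha-\bar\alpha}/L$ gives
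\[
I_T(V,W)\le\frac CL\sum_{N\in\mathcal{D}}\frac{m_NT}N\cdot\frac L{\delta N^{\alpha-\bar\alpha}}=\frac{CT}{\delta^3L^2}\sum_{N\in\mathcal{D}}N^{\alpha+\bar\alpha-1}.
\]
This is $\mathcal{O}(T^{\alpha+\bar\alpha})$ if $\alpha+\bar\alpha<1$, and $\mathcal{O}(T/\log T)$ if $\alpha+\bar\alpha=1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $r_T=\rho_T(\beta_{jk})$, and let $U$ be the open set in question.

\emph{The case $j=k$.} By adding a small multiple of $|\omega|^{\alpha_j-1}d\omega$, choose $\bF\in U$ such that Lemma \ref{lma:low} applies to $F_j$. Replace $F_j$ by $F_j+sQ_T$. For small $s$, the result lies in $U$ for every $T$, and $\sigma_j(s)^2=\sigma_j(0)^2+s\hat Q_T(0)$. Take $A=\diag(\sigma_1(s),\ldots,\sigma_d(s))$, so that the observations are the $\eta^{(a)}$ themselves. Their law is within total variation distance $Cs$ of the law for $s=0$, and $\ell_{jj}=\big||\hat\Gamma_{jj}|\sigma_j(s)-1\big|$.

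Since $\hat Q_T(0)\asymp r_T$, there is a constant $K$ such that, for fixed $n$, small $\delta$ and large $T$, the events $\{\ell_{jj}\le\delta r_T\}$ belonging to $s=K\delta,2K\delta,\ldots,nK\delta$ are disjoint. One of them has probability at most $1/n+Cn\delta$ under its own law. Let $\delta\to0$ and then $n\to\infty$.

\emph{Sources that do not interlace.} Since the family $R_\theta$ is symmetric in $j$ and $k$, we may assume that $\alpha_{j'}\le\alpha_k$. Then also $\alpha_j\le\alpha_{k'}$. Take $\bF^0\in U$. Proposition \ref{pro:key} gives pairs $(V,W)$ and $(V',W')$, in prescribed small neighborhoods of $(F^0_j,F^0_{k'})$ and $(F^0_{j'},F^0_k)$, with
\[
I_T(V,W)+I_T(V',W')\le Cr_T^{-2}.
\]
Define $\bF_T$ by changing four coordinates of $\bF^0$ to
\[
F_j=V+s^2W,\qquad F_{k'}=W,\qquad F_{j'}=V'+s^2W',\qquad F_k=W'.
\]
The norms $\|\cdot\|_\alpha$ increase with $\alpha$, so we can fix $s>0$ such that $\bF_T\in U$ for all large $T$. Let $\kappa=is\sigma_k/\sigma_j$. The map $z\mapsto R_\theta z$ acts on each of the real pairs $(\eta^{(j)}/s,\eta^{(k')})$ and $(\eta^{(j')}/s,\eta^{(k)})$ as a rotation through $\pm\theta$. These pairs are independent, and their spectral measures are $(V/s^2+W,W)$ and $(V'/s^2+W',W')$. By \eqref{eq:kl}, Lemma \ref{lma:test} applies and yields
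\begin{equation}\label{eq:success}
\lim_{\delta\downarrow0}\limsup_{T\to\infty}\inf_{\bF\in U}\cS_T(\bF,\delta r_T)=0.
\end{equation}
This implies the claim, also for estimators that depend on $\bF$.

\emph{Interlacing sources.} Here $\alpha_j<\alpha_{k'}$ and $\alpha_k<\alpha_{j'}$. We choose $\bF^0\in\cP_0$ with
\[
F_j^0=V^0+F^0_{k'},\qquad F_k^0=V^1+F^0_{j'},\qquad V^0\in\cM_{\alpha_j},\quad V^1\in\cM_{\alpha_k}.
\]
To see that this is possible, note that each $\cM_\alpha$ contains a probability measure with any prescribed $\hat F(\tau)\in(-1/4,1/4)$: mix a small portion of a fixed probability measure in $\cM_\alpha$ with a density $1+b\cos2\pi\tau\omega$, $|b|\le1$. Using such measures for $V^0$, $V^1$ and the other $2d-2$ coordinates, we obtain every vector $(\phi_a)$ near the origin. Any choice with $\phi_1>\phi_{1'}>\phi_2>\phi_{2'}>\cdots$ gives a point of $\cP_0$, since $\lambda_l$ lies between $\phi_l$ and $\phi_{l'}$.

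Now apply Proposition \ref{pro:key} near $(V^0,F^0_{k'})$ and $(V^1,F^0_{j'})$, and set $F_j=V+W$, $F_{k'}=W$, $F_k=V'+W'$ and $F_{j'}=W'$. The preceding argument with $s=1$ gives \eqref{eq:success} for every neighborhood $U$ of $\bF^0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
All bounds below are uniform on a small neighborhood of the given point. By Isserlis' formula, for $h\in\{0,\tau\}$ and all $a,b$,
\[
\operatorname{Var}\Big(\frac1T\sum_t\eta^{(a)}_t\eta^{(b)}_{t+h}\Big)\le C\rho_T(\alpha_a+\alpha_b)^2.
\]
Centering adds products of sample means, which are $\Op(T^{-(\alpha_a+\alpha_b)/2})$. Thus each sample covariance at these lags differs from its population value by $\Op(\rho_T(\alpha_a+\alpha_b))$. Furthermore, for $u,v,w>0$,
\begin{equation}\label{eq:product}
\rho_T(u+w)\rho_T(v+w)\le CT^{-c}\rho_T(u+v),
\end{equation}
because $\min(1,u+w)+\min(1,v+w)>\min(1,u+v)$. We use \eqref{eq:product} with $w=\min_a\alpha_a$ to discard all products of errors.

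For (i), the gain matrix of AMUSE solves the AMUSE equations for $z$. Lemma \ref{lma:perturb} applies with $D_0=I$, $D_\tau=\diag(\lambda_j)$ and $\Delta_{jk}=\Op(\rho_T(\alpha_j+\alpha_k))$, and the claim follows from \eqref{eq:product}.

For (ii), let $A_{\mathbb{R}}$ be the real $2d\times2d$ matrix of $z\mapsto Az$. Then $M=\hat\Psi A_{\mathbb{R}}$ solves the real AMUSE equations for $(\operatorname{Re}z,\operatorname{Im}z)$. By Lemma \ref{lma:perturb} and \eqref{eq:product}, the $|M_{aa}|$ converge to positive constants and
\begin{equation}\label{eq:M}
M_{ab}=\Op(\rho_T(\alpha_a+\alpha_b)),\qquad a\ne b.
\end{equation}
Row $j'$ of $\hat\Psi$ represents the functional $x\mapsto\operatorname{Im}(\hat\Gamma^{\mathrm{row}}x)_j$. Hence $(\hat\Gamma^{\mathrm{row}}A)_{jk}=M_{j'k'}+iM_{j'k}$, which gives the first rate.

For the second, let $D$ be diagonal with $D^{-1}$ bounded, and let $E$ be small. The identity $(D+E)^{-1}=D^{-1}-D^{-1}ED^{-1}+D^{-1}E(D+E)^{-1}ED^{-1}$ gives
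\begin{equation}\label{eq:inverse}
\big|[(D+E)^{-1}-D^{-1}]_{ab}\big|\le C\Big(|E_{ab}|+\max_l|E_{al}|\max_l|E_{lb}|\Big).
\end{equation}
Thus $M^{-1}$ also satisfies \eqref{eq:M}. Since $\hat\Psi^{-1}=A_{\mathbb{R}}M^{-1}$, we have $\hat\Gamma^{\mathrm{col}}A=B^{-1}$, where $B_{jk}=(M^{-1})_{jk'}+i(M^{-1})_{j'k'}$. The $|B_{jj}|$ converge to positive constants, and $B_{jk}=\Op(\rho_T(\alpha_j+\alpha_{k'}))$ for $j\ne k$. A second application of \eqref{eq:inverse} and \eqref{eq:product} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fixed}]
Write $r_T=\rho_T(\beta_{jk})$.

(i) The filtered version of $\eta^{(a)}$ has autocovariance
\[
v_a(h)=\sum_{|u|\le L}w_u\hat F_a(h+u),\qquad\text{where }\sum_uw_u=0\text{ and }\sum_u|w_u|\le4.
\]
The variance of the subtracted average tends to zero, so $v_a(h)\to\hat F_a(h)$ for fixed $h$. Lemma \ref{lma:perturb} therefore applies to the filtered population matrices with uniform constants. Sample means of the filtered series are $\Op(L/T)$ by telescoping. Since $|v_a(h)|\le CL\br h^{-\alpha_a}$, the error bounds of the previous proof remain valid up to fixed powers of $L$. In the product terms, these powers are absorbed by the factor $T^{-c}$ in \eqref{eq:product}.

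The remaining first-order terms are $\Delta_{j'k}$ and $\Delta_{j'k'}$ for the row estimator, and $\Delta_{jk'}$ and $\Delta_{j'k'}$ for the column estimator. For the better estimator, each is a term $\Delta_{ab}$ with $a\ne b$ and $\alpha_a+\alpha_b\ge\beta_{jk}$. The $v_a$ are uniformly bounded. Because $\sum_u w_u=0$ and $h^{\alpha_a}\hat F_a(h)$ converges, we also have $\sup_{|h|>L^2}|h|^{\alpha_a}|v_a(h)|\to0$. The variances of the corresponding uncentered sample cross-covariances are thus at most
\[
\frac CT\sum_{|h|<T}|v_a(h)v_b(h)|\le\frac{CL^2}T+o(r_T^2)=o(r_T^2),
\]
where we used $r_T^2\ge(\log T)/T$.

(ii) For fixed $T$ and $\varepsilon$, the difference $|\cS_T(\bF,\varepsilon)-\cS_T(\bF',\varepsilon)|$ is at most the total variation distance between the nondegenerate Gaussian laws $\PP_{I,\bF}$ and $\PP_{I,\bF'}$. Hence $\cS_T(\cdot,\varepsilon)$ is continuous, and the sets
\[
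O_n=\{\bF\in\cP:\ \cS_T(\bF,n\varepsilon_Tr_T)<1/n\text{ for some }T\ge n\}
\]
are open. They are dense by \eqref{eq:success}, so their intersection is a dense $G_\delta$ set. For $\bF$ in the intersection, $\liminf_T\cS_T(\bF,K\varepsilon_Tr_T)=0$ for every $K\in\mathbb{N}$. Given any sequence of estimators, Fatou's lemma shows that, for $\Pi$-almost every $A$,
\[
\liminf_{T\to\infty}\PP_{A,\bF}[\ell_{jk}\le K\varepsilon_Tr_T]=0\qquad\text{for all }K\in\mathbb{N}.
\]
The claim follows, since $\Pi$ is equivalent to Lebesgue measure.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ranks}]
We add to $\eta^{(a)}$ either the constant $T^{-\alpha/2}$ or, when $\alpha<1/2$, an independent centered Gaussian process with spectral measure $s_0Q_T$. In the first case, the $\chi^2$-divergence from the original law is $\exp(T^{-\alpha}\mathbf{1}^\top\Sigma_T(F)^{-1}\mathbf{1})-1$. By Lemma \ref{lma:low}, the divergence is bounded in both cases. The perturbed laws of the observations are therefore contiguous to the original ones.

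At a fixed time, the perturbation is distributed as $t\xi$, where $t\asymp T^{-\alpha/2}$ and $\xi$ is either $1$ or standard Gaussian. Expand $f_a=\sum_{n\ge q_1}b_n\mathrm{He}_n$ and $f_a^2=c_0+\sum_{n\ge q_2}c_n\mathrm{He}_n$ in Hermite polynomials. For standard Gaussian $Z$ and real $y$, we have $\EE f_a(Z+y)=\sum_nb_ny^n$, and likewise for $f_a^2$. Since $|b_n|,|c_n|\le C/\sqrt{n!}$ and $\EE|\xi|^n\le2^{n/2}\sqrt{n!}$, we may put $y=t\xi$ and take expectations term by term for small $t$. By \eqref{eq:ranks}, the variance of source $j$ changes by
\[
\Delta_T=c_{q_2}\EE[\xi^{q_2}]\,t^{q_2}-b_{q_1}^2(\EE[\xi^{q_1}])^2\,t^{2q_1}+\mathcal{O}(t^{q_2+1}).
\]
For $\xi=1$, the coefficient of $t^{q_2}$ is nonzero unless $q_2=2q_1$ and $c_{q_2}=b_{q_1}^2$. In that case \eqref{eq:ranks} gives $\alpha<1/2$, and for Gaussian $\xi$ the coefficient is $b_{q_1}^2\operatorname{Var}(\xi^{q_1})>0$. Thus one of the two perturbations has $|\Delta_T|\asymp T^{-\gamma}$.

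Restandardize source $j$. This changes $\mu$ and multiplies the $j$th column of $A$ by $(1+\Delta_T)^{1/2}$. The bivariate marginals of the perturbed Gaussian process converge in $\chi^2$-divergence, and $f_a(Z)$ has a fourth moment, so the lag $\tau$ autocorrelations of the sources keep their order for large $T$. We thus have a sequence of mixing models in which every estimator has $j$th diagonal gain $(1+\Delta_T)^{1/2}(\hat\Gamma A)_{jj}$. By contiguity, a bound $\Op(T^{-\gamma})$ or $o_p(T^{-\gamma})$ for $|(\hat\Gamma A)_{jj}|-1$ carries over to these models. Both claims follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Choose $\beta'\in(\alpha_1+\alpha_2,\beta)$, and put $s=\beta'+\alpha_1-\alpha_2\in(2\alpha_1,1)$. Fix $\sigma\in(\alpha_1,s/2)$. By \citet[Theorem A]{Shmerkin}, there is a probability measure $\nu_0$ on the circle with $|\hat\nu_0(h)|\le C\br h^{-\sigma}$ and $\nu_0(\omega-r,\omega+r)\ge cr^s$ for all $\omega$ in its support and $0<r\le1$. In particular, its support is covered by $Cr^{-s}$ arcs of length $r$.

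Rotate $\nu_0$ so that its support contains $1/(8\tau)$. Multiply it by a smooth function $g\ge0$ that is positive at this point and compactly supported in $(0,1/(4\tau))$, and add the reflection. We regard the resulting symmetric measure $\nu$ as a measure on $\mathbb{R}$. Since $\widehat{g\nu_0}(y)=\sum_h\hat\nu_0(h)\hat g(y-h)$, we have $|\hat\nu(y)|\le C\br y^{-\sigma}$ for all real $y$.

Let $u_n=\sqrt n$, let $\nu^{(n)}$ be the image of $\nu$ under $\omega\mapsto e^{-u_n}\omega$, and set
\[
V=\sum_{n\ge0}(u_{n+1}-u_n)e^{-\alpha_1u_n}\nu^{(n)}.
\]
The continuous function $\psi(u)=e^{-\alpha_1u}\hat\nu(e^{-u})$ satisfies $|\psi(u)|\le Ce^{-c|u|}$. The steps $u_{n+1}-u_n$ are at most one and tend to zero. By dominated convergence and \eqref{eq:cos}, as $h\to\infty$,
\begin{align*}
h^{\alpha_1}\hat V(h)&=\sum_{n\ge0}(u_{n+1}-u_n)\psi(u_n-\log h)\\
&\longrightarrow\int_0^\infty y^{\alpha_1-1}\hat\nu(y)\,dy=c_{\alpha_1}\int|\omega|^{-\alpha_1}d\nu(\omega)>0.
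\end{align*}
The interchange of integrals is valid because the support of $\nu$ is bounded away from zero, so that the partial integrals in \eqref{eq:cos} are uniformly bounded on it. Thus $V\in\cM_{\alpha_1}$. Also $\hat V(\tau)>0$, as $V$ is supported in $|\omega|<1/(4\tau)$.

For $N\ge1$, the measures $\nu^{(n)}$ with $e^{u_n}>N$ lie on one arc of length $1/N$, and each of the others lies on $C(Ne^{-u_n})^s$ such arcs. Hence $V$ is concentrated on $CN^s$ arcs of length $1/N$. For $K>0$, define
\[
W=\big(K+|\omega|^{\alpha_2-1}\big)d\omega+\sum_{n\ge1}n^{-2}2^{n(\alpha_1-\alpha_2)}\,V*P_{2^n}.
\]
By \eqref{eq:damp}, the series converges in $\|\cdot\|_{\alpha_2}$. Each of its terms has exponentially decaying Fourier coefficients, so $W\in\cM_{\alpha_2}$. Lemma \ref{lma:mask}, with $N$ the largest power of two not exceeding $T$, gives
\[
I_T(V,W)\le C(\log T)^2T^{s+\alpha_2-\alpha_1}=C(\log T)^2T^{\beta'},\qquad T\ge2.
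\]

Take $F_1=V+W$ and $F_2=W$. Then $\lambda_1$ is a weighted mean of $\hat V(\tau)/\hat V(0)>0$ and $\lambda_2$, and $\lambda_2\to0$ as $K\to\infty$. We may therefore fix $K$ so that $\lambda_1>\lambda_2$. With $\kappa=\sigma_2/\sigma_1$, the matrix $R_\theta$ rotates the pair $(\eta^{(1)},\eta^{(2)})$ and leaves the law of the two white noises unchanged. By \eqref{eq:kl}, Lemma \ref{lma:test} applies to this fixed source distribution with $r_T=T^{-\beta'/2}/\log T$. Since $T^{-\beta/2}=o(r_T)$, we obtain $\cS_T(\bF,MT^{-\beta/2})\to0$ for every $M>0$, which is the claim.
\end{proof}

\end{document}
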